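# Integer Resilience against One Failure Is Hard to Approximate below $\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of reserving integer capacities in a directed network, at minimum cost, so that an $(s,t)$ flow of value $T$ survives the failure of any one arc. Brightwell, Oriolo and Shepherd proved this problem NP-hard. They also showed that reserving $T$ units on each of two cheapest arc-disjoint paths is a 2-approximation. We prove that, unless NP = ZPP, no polynomial time algorithm achieves a constant ratio below $\sqrt2$ when $T$ is part of the input. This holds even for acyclic networks with costs 0 and 1. By contrast, the version restricted to disjoint paths has a $\frac{15}{14}$-approximation.

We also show, with no complexity assumption, that large demands do not make integrality cheap. For every $T$, the worst-case ratio between the integer and fractional optima is at least $\sqrt2$.

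**Keywords:** *Capacity reservation, hardness of approximation, integrality gap, graph covers.*

## 1 Introduction

The simplest protection for a connection is to reserve the whole demand twice, on two disjoint paths. A planner can often do better by spreading the traffic, and by letting the routings for different failures share capacity. We ask how much of this saving an efficient algorithm can find when capacity is sold in whole units.

The model is that of Brightwell, Oriolo and Shepherd [5], in which capacity has a per-unit cost and no upper bound. For reservations made of disjoint paths, their account of a single failure is complete. The best polynomial time approximation ratio is $\frac{15}{14}$ unless P = NP, and rounding a fractional solution loses a factor of at most $1+1/T$. For general reservations they proved strong NP-hardness, and gave a $(k+1)$-approximation for $k$ failures. This left open whether a single failure admits an approximation scheme, and whether the loss from rounding again vanishes as $T$ grows. We answer both questions in the negative, the first under the assumption NP $\ne$ ZPP.

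The closest earlier hardness results concern models in which an arc can be bought only once. Cheriyan, Laekhanukit, Naves and Vetta [6] proved APX-hardness of directed connectivity design with one root and two sinks. Adjiashvili, Hommelsheim, Mühlenthaler and Schaudt [1] proved hardness for flows that must survive one failure among a designated set of arcs. Such results do not carry over directly to the present model, where a solution may put unlimited capacity on a small and convenient part of the network. There are also hardness results for related problems with unboundedly many failures [1, 7]. We know of no earlier constant-factor hardness for the single-failure problem of [5].

Our networks end in two arcs, so that a reservation must support a flow to each of two terminals. A similar device is used in [1]. The fractional two-terminal problem is the linear program for coded multicast [9]. Its relation to Steiner trees is studied in [2], and its gap for many terminals in [11]. Those comparisons are with a single tree, whereas we must exclude every integer solution with a large demand.

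The only deep result we use is the PCP theorem of Minzer and Zheng [10]. Random sparsification of a game with nearly optimal soundness appears there and in the work of Lee and Manurangsi [8]. We also use random covers of a graph [4], and the stationary non-backtracking walk of Alon, Hoory and Linial [3].

## 2 Summary of results

An instance consists of a digraph $D$ with source $s$ and destination $t$, non-negative integer arc costs, and a positive integer demand $T$. A non-negative vector $x$ on the arcs is *$(T,k)$-resilient* if it supports an $(s,t)$ flow of value $T$ after any $k$ arcs are deleted. INTEGER RESILIENCE asks for a cheapest integer vector of this kind.

We write $O_I$ for the optimal cost, and $O_F$ for the optimal cost when fractions are allowed. We write $O_P$ for the cost of reserving $T$ on a cheapest set of $k+1$ arc-disjoint $(s,t)$-paths. This can be computed in polynomial time, and $O_F\le O_I\le O_P\le(k+1)O_F$ by [5].

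Our main result is Theorem 6.1. For every fixed $k\ge1$ and $\varepsilon>0$, unless NP = ZPP, no polynomial time algorithm distinguishes
$$O_I\le\Big(\frac1{\sqrt2}+\varepsilon\Big)O_P\qquad\text{from}\qquad O_I\ge(1-\varepsilon)O_P .$$
So it is hard to tell a network in which duplication is essentially optimal from one in which 29% of its cost can be saved. The demand in our reduction grows with the size of the instance.

Our second result is Theorem 3.3. For all $k$, $T$ and $\varepsilon>0$, some acyclic network has $O_I\ge(\sqrt2-\varepsilon)O_F$.

It suffices to prove both results for $k=1$. Indeed, add $k-1$ arcs of cost zero from $s$ to $t$, and reserve $T$ on each. The whole reservation is then $(T,k)$-resilient exactly when the rest of it is $(T,1)$-resilient.

Section 3 describes a grid in which two routings save capacity by crossing each other many times. The saving is impossible unless the reserved subgraph has many cycles. Section 4 encodes a two-prover game in a random cover of the grid, so that closing many cycles amounts to winning the game. A reservation might evade the game by giving several answers to each question, or by concentrating its capacity. These two possibilities are treated in Sections 5 and 6.

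## 3 Networks over a Grid

Let $G$ be the directed grid on $\{0,\dots,n\}^2$, where $n\ge2$. It has *horizontal* edges $(i,j)\to(i+1,j)$ and *vertical* edges $(i,j)\to(i,j+1)$. The *level* of $(i,j)$ is $i+j$.

A *graph over $G$* is a simple digraph $F$ with a homomorphism to $G$. Each vertex or edge of $F$ lies *above* its image, and inherits its coordinates, level or direction. An *$M$-fold cover* has $M$ vertices above each vertex of $G$, and a perfect matching above each edge. In a cover, each path of $G$ has $M$ disjoint *lifts*. Cycles, girth and degrees always refer to the underlying undirected graph.

The network $D(F)$ has nodes $s,t_1,t_2,t$, and two nodes $v^-,v^+$ for each vertex $v$ of $F$. Its arcs are:

- $(s,v^-)$, with cost equal to the level of $v$;
- $(v^-,v^+)$, with cost 1;
- $(u^+,v^-)$ for each edge $u\to v$ of $F$, with cost 0;
- $(v^+,t_r)$ whenever the $r$th coordinate of $v$ is $n$, with cost 0;
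- $(t_1,t)$ and $(t_2,t)$, with cost 0.

This network is acyclic, and every $(s,t)$-path costs at least $n+1$. Our graphs $F$ always have vertices above $(n,0)$ and $(0,n)$, so $O_P=2(n+1)T$.

We first construct a cheap reservation. Set
$$h=\lfloor(2-\sqrt2)n\rfloor,\qquad b=2n-h+1,$$
so that $\sqrt2\,n\le b\le2n$.

**Lemma 3.1** *Suppose that $F$ contains, as a graph over $G$, an $M$-fold cover from which at most $\delta M$ edges have been removed above each edge of $G$. If $T\le(1-n\delta)bM-b$, then $D(F)$ has an integer $(T,1)$-resilient vector of cost at most $(2n^2+O(n))M$.*

**Proof.** Let $B$ consist of the $h+1$ vertices of $G$ at level $h$, together with $(i,0)$ and $(0,i)$ for $h<i\le n$. Then $|B|=b$. From each member of $B$, draw a horizontal ray and a vertical ray to the boundary of the grid.

A ray has at most $n$ edges, so at least $(1-n\delta)M$ of its lifts survive the removal. The surviving horizontal lifts give a family of at least $T+b$ paths from $s$ to $t$ through $t_1$. The vertical lifts give such a family through $t_2$. On each arc, count the paths of each family and reserve the larger number.

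If $(t_1,t)$ or $(t_2,t)$ fails, one family is untouched. Any other arc carries at most $b$ paths of each family. Hence the reservation is $(T,1)$-resilient.

The cost is at most $M$ times the sum of the following three terms.

- The arcs from $s$ contribute the sum of the levels in $B$, which is $n(n+1)$.
- A vertex $(i,j)$ with $i,j\ge1$ lies on at most one ray of each direction, and on none if $i+j<h$. These vertices contribute $n^2-h^2/2+O(n)$.
- The vertices $(i,0)$ and $(0,i)$ need $i-h+1$ units each for $i\ge h$, and none for $i<h$. They contribute $(n-h)^2+O(n)$.

Our choice of $h$ gives $(n-h)^2=h^2/2+O(n)$, so the sum is $2n^2+O(n)$. □

For the lower bounds, let $\mathcal P_1$ and $\mathcal P_2$ each be a family of $T$ directed paths in $F$, with repetition allowed. The *load* $\lambda(v)$ is the larger of the two numbers of paths through $v$, one for each family. Put $\Lambda=\sum_v\lambda(v)$. A path has at most $2n+1$ vertices, so
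$$\Lambda\le6nT.\tag{1}$$
A *useful step* is a traversal of a horizontal edge by a path of $\mathcal P_1$, or of a vertical edge by a path of $\mathcal P_2$. Let $\Phi$ be the number of useful steps.

**Lemma 3.2** *For every integer $(T,1)$-resilient vector $x$ in $D(F)$, there are families $\mathcal P_1,\mathcal P_2$ such that $\operatorname{cost}(x)\ge2nT+\Lambda-\Phi$.*

**Proof.** Delete $(t_2,t)$ and decompose an integer flow of value $T$ into paths. Their traces in $F$ form $\mathcal P_1$. Obtain $\mathcal P_2$ in the same way by deleting $(t_1,t)$. The arcs $(v^-,v^+)$ cost at least $\Lambda$ in total.

Suppose that $p_r$ paths of $\mathcal P_r$ start at a vertex $v$ above $(i,j)$. The arc $(s,v^-)$ costs at least $(i+j)\max(p_1,p_2)\ge ip_1+jp_2$. These paths take exactly $(n-i)p_1+(n-j)p_2$ useful steps. Summing over $v$, the arcs from $s$ cost at least $2nT-\Phi$. □

**Theorem 3.3** *For all positive integers $k,T$ and every $\varepsilon>0$, there is an acyclic network with $O_I\ge(\sqrt2-\varepsilon)O_F$ and $O_F>0$.*

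**Proof.** Take $k=1$. Let $F$ be an $M$-fold cover of $G$ with $M\ge n$ and girth greater than $6nT$.

Such covers come from a standard construction. Given a cover $(V,E)$, take the vertex set $V\times\mathbb Z_2^E$, and join $(u,z)$ to $(v,z+\mathbf 1_e)$ for each edge $e=uv$. A cycle in the new cover projects to a closed non-backtracking walk using every edge an even number of times. So the girth at least doubles, and we may iterate.

By (1), the paths of Lemma 3.2 meet at most $6nT$ vertices, and so their union is a forest. Root this forest, and assign each edge to its end farther from the root. The useful steps on an edge all belong to one family, so their number is at most the load of that end. Thus $\Phi\le\Lambda$, and $O_I\ge2nT$.

Now apply Lemma 3.1 with $\delta=0$ and demand $b(M-1)$, and scale the result to demand $T$. This gives $O_F\le(\sqrt2+O(1/n))nT$. The theorem follows on taking $n$ large. □

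## 4 Encoding a Game in a Cover

A *game* has left variables, right variables, a set $[q]$ of labels, and a list of $m$ constraints. A constraint names one left and one right variable, and specifies the pairs of labels that it accepts. The *value* of the game is the largest fraction of constraints satisfied by a labelling of the variables.

**Theorem 4.1 (Minzer and Zheng [10])** *For all $\delta,\xi>0$, there are arbitrarily large $q$ for which it is NP-hard to distinguish games with $q$ labels and value at least $1-\delta$ from those with value at most $q^{-(1-\xi)}$.*

Weights on the constraints make no difference to this statement. Replacing them by polynomially bounded multiplicities changes the value by an arbitrarily small constant.

Fix $n$ and a positive integer $w$, and put $N=(n+1)^2$. Divide $G$ into *bands*, placing the vertices of level $i$ in band $\lfloor i/w\rfloor$. An edge is *internal* if its ends lie in one band.

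Given a game, repeat every constraint $m^4$ times, and index the resulting list by $[M]$, where $M=m^5$. We build a random $M$-fold cover $\Gamma$ on $V(G)\times[M]$, whose vertices we call *sites*.

The site $(g,r)$ represents the left variable of constraint $r$ if $g$ has even level, and its right variable otherwise. A *class* consists of all sites above one vertex of $G$ that represent the same variable. Each class has at least $m^4$ sites, and there are at most $m$ classes above each vertex. The matchings are chosen independently, as follows.

1. For an internal edge $gg'$, choose independent permutations $\sigma,\sigma'$ of $[M]$. They are uniform among the permutations preserving the classes above $g$ and $g'$ respectively. For each $r$, join $(g,\sigma(r))$ to $(g',\sigma'(r))$, and let this edge carry constraint $r$.
2. For any other edge, choose a uniformly random perfect matching. Its edges accept every pair of labels.

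The graph $F$ has a vertex $(y,a)$ for each site $y$ and label $a\in[q]$. It has an edge $(y,a)\to(y',a')$ whenever $y\to y'$ is an edge of $\Gamma$ that accepts these labels. Our network is $D(F)$.

The edges of the second kind test nothing. They ensure that capacity concentrated on a few variables in one band is scattered over many variables in the others.

Fix $\zeta\in(0,1)$ and set $\eta=162^{-1/\zeta}$. A set of sites is *thin* if it contains at most a fraction $\eta$ of every class.

**Lemma 4.2** *Fix also $L$. With probability tending to 1 as $m\to\infty$, the following hold.*

*(a) Every thin set $U$ spans at most $(1+\zeta)|U|$ edges of $\Gamma$.*

*(b) At most $M/m$ sites lie on cycles of length at most $L$.*

*(c) Let $Q$ be a directed path of $G$ whose ends lie in different bands, and let $C,C'$ be classes above its first and last vertices. Then at most $2|C||C'|/M$ lifts of $Q$ run from $C$ to $C'$.*

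**Proof.** We expose edges one at a time, each from a known end, together with the index of any constraint it carries. Given its class, the other end is uniform among the sites of that class not yet matched above the same edge of $G$. Suppose that a set $U$, determined by the exposure so far, contains the ends of all exposed edges. Then the new edge ends in $U$ with probability at most $\max_C|U\cap C|/|C|$.

(a) If the claim fails, it fails for a connected thin set, of size $u$ say. This set has a spanning tree and at least $\lfloor\zeta u\rfloor+2$ further edges.

Describe the tree and that many further edges by a root and a *pattern*. For each vertex in order of discovery and each of the four grid directions, the pattern records "child", "further edge" or "neither". Each further edge is recorded at one end only. There are $NM$ roots and at most $81^u$ patterns.

For a given root and pattern, expose the tree first, and stop unless it has $u$ distinct sites forming a thin set. Then expose the further edges, stopping if one has already been exposed. Each ends in the tree with probability at most $\min(\eta,u/m^4)$. Hence (a) fails with probability at most
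$$NM\sum_{u\ge1}81^u\Big(\frac u{m^4}\Big)^2\eta^{\zeta u-1}=\frac N{\eta m^3}\sum_{u\ge1}\frac{u^2}{2^u}=o(1).$$

(b) The same exposure shows that a given site lies on such a cycle with probability at most $\sum_{u\le L}4^uu/m^4$. Now apply Markov's inequality.

(c) The path $Q$ uses an edge between bands, so its lifts define a uniformly random bijection. The number of lifts from $C$ to $C'$ is hypergeometric, with mean $|C||C'|/M\ge m^3$ and variance at most its mean. By Chebyshev's inequality, it exceeds twice its mean with probability at most $m^{-3}$. There are $O(m^2)$ choices of $Q,C,C'$. □

The next lemma is where nearly optimal soundness is needed. The freedom to choose one label pays for only about one satisfied edge.

**Lemma 4.3** *Let $0<\gamma\le1$, $\xi=\gamma/(4N)$ and $q\ge e^{16N/\gamma}$. Suppose that the game has value at most $q^{-(1-\xi)}$. Then, with probability at least $1-e^{-NM}$, every labelling of every set $U$ of sites satisfies fewer than $|U|+\gamma M$ of the internal edges spanned by $U$.*

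**Proof.** Fix $U$ and its labelling, and put $\nu=q^{-(1-\xi)}$. Suppose first that all the values $\sigma(r)$ and $\sigma'(r)$ are chosen independently and uniformly from the appropriate classes. Then the internal edges, at most $2NM$ in number, are independent trials. A trial succeeds if its edge is spanned by $U$ and satisfied.

Above an internal edge $gg'$, the expected number of successes is at most $\nu M$. To see this, give each variable the label of a random site in its class above $g$ or $g'$, using any label if that site is outside $U$. This labelling satisfies constraint $r$ with probability at least that of success in trial $r$.

The probability of at least $j$ successes is therefore at most $(2NM\nu)^j/j!\le e^{2NM}\nu^j$.

Since $d!/d^d\ge e^{-d}$, all the maps $\sigma,\sigma'$ are permutations with probability at least $e^{-4NM}$. Conditioning on this event gives the distribution of $\Gamma$. So in $\Gamma$ the probability of at least $j$ successes is at most $e^{6NM}\nu^j$. Summing over sets and labellings, the conclusion fails with probability at most
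$$\sum_Uq^{|U|}e^{6NM}q^{-(1-\xi)(|U|+\gamma M)}\le2^{NM}e^{6NM}q^{-\gamma M/2}\le e^{-NM}.\qquad\square$$

## 5 From Several Labels to One

Lemma 4.3 allows one label at each site, but a reservation may use several. Choosing one of them at random would lose a constant fraction of the edges, which we cannot afford. We instead keep a small part of the graph, made of long paths.

The *excess* of a graph $H$ is $\operatorname{ex}(H)=|E(H)|-|V(H)|$. A homomorphism is *locally injective* if distinct edges at any one vertex have distinct images.

**Lemma 5.1** *For every $\alpha\in(0,1)$ and every $R$, there are $L$ and $\beta\in(0,1)$ with the following property. Let $H$ have maximum degree at most 4 and $\operatorname{ex}(H)\ge\alpha|V(H)|>0$. Let $\pi$ be a locally injective homomorphism from $H$ to a graph of girth greater than $L$, under which every vertex has at most $R$ preimages. Then $H$ has a subgraph $H'$ on which $\pi$ is injective, with $\operatorname{ex}(H')\ge\beta\operatorname{ex}(H)$.*

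**Proof.** Put $A=8/\alpha$. Choose $\ell$ so large that $\beta=2^{-\alpha\ell/8}$ satisfies
$$\big(4R(\ell+2)^2+9\big)A\beta\le\tfrac12,\tag{2}$$
and let $L=2\ell+2$. The map $\pi$ preserves non-backtracking walks. Hence $H$ has girth greater than $L$, and distinct vertices at distance at most $L$ have distinct images.

Deleting a vertex of degree at most 1 does not lower the excess, so we may assume that all degrees are at least 2. Write $E=|E(H)|$, and call a vertex *branching* if its degree is at least 3.

Consider the oriented paths with $\ell$ interior vertices. Give such a path $W$ the weight
$$\omega(W)=\prod_{v\text{ interior to }W}\frac1{\deg(v)-1}.$$
The non-backtracking random walk preserves the uniform distribution on oriented edges. So the total weight is $2E$, and the paths with a given oriented edge in a given position have total weight 1. In particular, the paths through any one vertex have total weight at most $4(\ell+2)$.

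At least $\sum_v(\deg(v)-2)=2\operatorname{ex}(H)\ge\alpha E$ oriented edges end at branching vertices. Thus a path has, on weighted average, at least $\alpha\ell/2$ branching interior vertices. Call a path *rich* if it has at least $\alpha\ell/4$ of them. The rich paths have total weight at least $\alpha E/2$, and each has weight at most $\beta^2$. In each rich path, fix a *middle edge* with at least $\alpha\ell/8-1$ branching interior vertices on either side.

Make each vertex a *hub* independently with probability $\beta$. Then *select* each rich path $W$ whose ends are both hubs, independently with probability $A\omega(W)/\beta\le1$. The expected number of selected paths is at least $A\beta\cdot\alpha E/2=4\beta E$.

A selected path $W$ is *spoiled* if some other selected path $W'$ satisfies one of these conditions:

1. it has no end in common with $W$, and $\pi(W')$ meets $\pi(W)$;
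2. it has an end in common with $W$, and contains the middle edge of $W$.

Condition on the selection of $W$. Another rich path $W'$ sharing $j$ ends with $W$ is then selected with probability $A\beta^{1-j}\omega(W')$. We bound the probability of spoiling for each $j$.

For $j=0$, at most $R(\ell+2)$ vertices have an image in $\pi(W)$. The probability is at most $4R(\ell+2)^2A\beta$.

For $j=1$, the girth forces $W'$ to agree with $W$ from their common end through the middle edge. For each of the two ends and two orientations, such paths have total weight at most $2\beta$. The probability is at most $8A\beta$.

For $j=2$, the girth forces $W'$ to be the reverse of $W$. The probability is at most $A\beta$.

By (2), the expected number of unspoiled selected paths is at least $2\beta E$. The expected number of hubs is at most $\beta E$. Fix an outcome in which the unspoiled paths outnumber the hubs by at least $\beta E$, and let $H'$ be their union.

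Two of these paths either have disjoint images or share an end. In the latter case, all their vertices are within distance $L$ of one another. Hence $\pi$ is injective on $H'$.

Finally, build $H'$ by starting with the ends of the paths and adding one path at a time. Each path has both ends already present, and its middle edge is new. So it raises the excess by at least 1. This gives $\operatorname{ex}(H')\ge\beta E\ge\beta\operatorname{ex}(H)$. □

## 6 Hardness of Integer Resilience

**Theorem 6.1** *Fix $k\ge1$ and $\varepsilon\in(0,\frac1{10})$. Unless NP = ZPP, no polynomial time algorithm distinguishes instances with $O_I\le(1/\sqrt2+\varepsilon)O_P$ from instances with $O_I\ge(1-\varepsilon)O_P$. This holds for acyclic networks with costs in $\{0,1\}$ and $O_P>0$, with $T$ given in unary as part of the input.*

*In particular, unless NP = ZPP,* INTEGER RESILIENCE *has no polynomial time approximation algorithm with a constant ratio below $\sqrt2$, even for $k=1$.*

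**Proof.** Take $k=1$. We choose constants in the following order.

- Let $\zeta\le1/100$ be small in terms of $\varepsilon$, and put $w=\lceil4/\zeta\rceil$.
- Let $n\ge3w/\zeta$ be large in terms of $\zeta$. Put $\delta=\zeta/n$ and $\eta=162^{-1/\zeta}$.
- Let $R_0$ be an integer that is large in terms of $n$ and $\eta$, as specified at the end of the proof. Put $J=\lceil1/\zeta\rceil$.
- Obtain $L$ and $\beta$ from Lemma 5.1, with $\alpha=\zeta/6$ and with $2^JR_0$ in place of $R$.
- Put $\gamma=\beta\zeta$ and $\xi=\gamma/(4N)$. Obtain $q\ge e^{16N/\gamma}$ from Theorem 4.1.

Given a game, we may assume that $m$ is large, by repeating its constraints. Construct $D(F)$ as in Section 4, and set
$$T=\lfloor(1-\zeta)bM\rfloor-b.$$
Then $M\le(1-2\zeta)bM\le T\le2nM$, and the instance has polynomial size. Replacing each arc of cost $c\ge2$ by a path of $c$ unit-cost arcs makes all costs 0 or 1. This changes neither $O_I$ nor $O_P$.

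Suppose first that the game has value at least $1-\delta$. Take a best labelling, and give every site the label of its variable. Above an internal edge, each of the $M$ constraints occurs exactly once, so at most $\delta M$ edges reject their labels. Lemma 3.1 gives
$$O_I\le(2n^2+O(n))M\le(\sqrt2+4\zeta)nT.\tag{3}$$
This holds for every outcome of the random choices.

Suppose instead that the value is at most $q^{-(1-\xi)}$. With probability at least $1/2$, the conclusions of Lemmas 4.2 and 4.3 hold. We shall show that all families $\mathcal P_1,\mathcal P_2$ then satisfy
$$\Phi\le\Lambda+61\zeta nT.\tag{4}$$
By Lemma 3.2, this gives $O_I\ge(2-61\zeta)nT$. Since $O_P=2(n+1)T$, this bound and (3) are the two cases of the theorem. An algorithm distinguishing them would put NP inside coRP, which implies NP = ZPP. It remains to prove (4).

The load $\lambda(y)$ of a site $y$ is the sum of the loads of the vertices $(y,a)$. The useful steps above one edge of $\Gamma$ all belong to one family. Their number is therefore at most the load of either end.

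For any site $y$, the numbers $R\in\{R_0,2R_0,\dots,2^{J-1}R_0\}$ with $R<\lambda(y)$ sum to at most $2\lambda(y)$. So one of these $J$ values satisfies
$$R\cdot|\{y:\lambda(y)>R\}|\le2\Lambda/J\le12\zeta nT.\tag{5}$$
Fix this $R$. Call a site *heavy* if its load exceeds $R$, and *light* otherwise. Write $\Lambda=\Lambda_{\rm light}+\Lambda_{\rm heavy}$ accordingly. We count three kinds of useful step.

*(i) Steps between bands.* Each of the $2T$ paths changes band at most $2n/w$ times. So there are at most $\zeta nT$ such steps.

*(ii) Internal steps between light sites.* Set aside the sites on cycles of length at most $L$. By Lemma 4.2(b), this loses at most $4RM/m\le\zeta nT$ of these steps.

Form a graph $H$ with $\lambda(v)$ copies of each vertex $v$ of $F$ at a remaining light site, and one edge for each remaining step of this kind. At most $\lambda(v)$ of the useful steps above a given edge of $\Gamma$ meet $v$. We attach them to distinct copies of $v$. The projection of $H$ to the remaining sites is then locally injective, with at most $R$ preimages of each site. These sites span a graph of girth greater than $L$.

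Suppose that $\operatorname{ex}(H)\ge\zeta nT$. By (1), we have $\operatorname{ex}(H)\ge\alpha|V(H)|$. Lemma 5.1 gives a subgraph of excess at least $\beta\zeta nT\ge\gamma M$, with at most one vertex at each site. This subgraph labels a set $U$ of sites so as to satisfy at least $|U|+\gamma M$ internal edges, contrary to Lemma 4.3.

Hence there are at most $\Lambda_{\rm light}+2\zeta nT$ steps of this kind.

*(iii) Steps with a heavy end.* Let $U_j$ be the set of sites of load at least $j$, and let $e(U_j)$ be the number of edges of $\Gamma$ that it spans. An edge carries at most $R$ useful steps, plus one for each $j>R$ such that $U_j$ spans it. By (5), the number of steps of this kind is at most
$$48\zeta nT+\sum_{j>R}e(U_j).$$

For a class $C$, let $\theta_C$ be the largest integer $j\ge0$ with $|U_j\cap C|>\eta|C|$. Removing from $U_j$ the classes with $\theta_C\ge j$ leaves a thin set. Each removed site meets at most four edges. Lemma 4.2(a) therefore gives
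$$\sum_{j>R}e(U_j)\le(1+\zeta)\Lambda_{\rm heavy}+4\Pi,\qquad\text{where}\quad\Pi=\sum_{C:\,\theta_C>R}\ \sum_{y\in C}\min(\lambda(y),\theta_C).$$

We claim that $\Pi\le\zeta nT$. By (1), this bounds the number of steps of kind (iii) by $\Lambda_{\rm heavy}+58\zeta nT$. Adding the three bounds then gives (4).

To prove the claim, consider a site $y$ in a class $C$ with $\theta_C>R$. At least $\lambda(y)$ of the $2T$ paths visit $y$. Put a *mark* at $y$ on $\min(\lambda(y),\theta_C)$ of them. There are $\Pi$ marks in all. The paths whose marks all lie in one band carry at most $2wT$ marks.

Any other marked path contains a segment joining two of its marks in different bands. This segment follows a lift of some path $Q$ of $G$, from a class $C$ to a class $C'$ with $\theta_{C'}>R$. A given lift accounts for at most $\theta_C$ paths, since no more are marked at its first site.

The total load above any vertex $g$ of $G$ is at most $2T$. Hence
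$$\sum_{C\text{ above }g}\theta_C|C|\le\frac{2T}\eta\le\frac{4nM}\eta.$$
By Lemma 4.2(c), the number of paths arising from a given $Q$ is at most
$$\sum_{C,C'}\frac{2|C||C'|}M\,\theta_C\,\frac{\theta_{C'}}R\le\frac{32n^2M}{\eta^2R_0}.$$
Each such path has at most $2n+1$ marks, and the number of choices of $Q$ depends only on $n$. We take $R_0$ so large that these paths carry at most $M$ marks altogether. Then $\Pi\le2wT+M\le3wT\le\zeta nT$, as claimed. □

## 7 Conclusions

### Other Models

For $k=1$, both theorems also hold if the failing element is a node other than $s$ and $t$. In the reservation of Lemma 3.1, every such node except $t_1$ and $t_2$ carries at most $b$ paths of each family. Lemma 3.2 needs only the failures of $t_1$ and $t_2$.

For the same reason, both theorems apply to the problem of buying integer capacities that support a flow of value $T$ from $s$ to each of two terminals separately.

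### Future Directions

Assuming NP $\ne$ ZPP, the best ratio for one failure lies between $\sqrt2$ and 2. We have not determined it. The following observation suggests that a better two-terminal construction cannot raise the lower bound by much.

**Proposition 7.1** *Suppose that $x$ supports a unit flow from $s$ to each of $t_1,t_2$. Let $Z$ be the least cost of a subgraph in which both terminals are reachable from $s$. Then $Z\le\frac32\operatorname{cost}(x)$.*

**Proof.** View each arc as a directed segment whose length is its cost, and let $d$ denote distance. Every point $v$ satisfies $d(s,v)+d(v,t_1)+d(v,t_2)\ge Z$. Taking $v=s$, we may choose $Z_r\le2d(s,t_r)$ with $Z_1+Z_2=2Z$. The sets $S_r=\{v:d(s,v)+2d(v,t_r)<Z_r\}$ are then disjoint.

An $(s,t_r)$-path of length $p<Z_r$ spends its last $Z_r-p$ units of length in $S_r$. So the cost of the flow to $t_r$, plus its cost inside $S_r$, is at least $Z_r$. Adding the two inequalities gives $3\operatorname{cost}(x)\ge2Z$. □

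It is natural to ask whether INTEGER RESILIENCE with one failure has a $\frac32$-approximation algorithm. Our constructions rely on the directions of the arcs, and we also leave open whether the undirected single-failure problem has an approximation scheme.
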